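# Support Vector Regression with Learned Tubes Adapts to Every Symmetric Log-Concave Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that selects both the tube widths and the regularization parameter of a support vector regression (SVR) whose loss is a weighted sum of ε-insensitive losses. The design is fixed, the kernel matrix is any positive definite matrix, and the errors are independent with a common, unknown, symmetric log-concave density. With high probability, the mean absolute error at the design points satisfies an oracle inequality governed by the Hellinger modulus of that density, with a universal constant. Consider a Sobolev kernel on a grid, with a Hölder or Sobolev ball whose effective dimension lies between $\log n$ and a small multiple of $n$. There the error is within a constant factor of the minimax error for *known* density, and the constant does not depend on the density. An ordinary SVR with one tube loses at most a further factor of order $\sqrt{\log n}$. The proofs rest on a likelihood inequality in which the cost of reusing the data is the number of points on the elbows.

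## 1 Introduction

The support vector regression (Vapnik, 1995) has two tuning parameters, the regularization parameter $\lambda$ and the tube width $\epsilon$. This letter asks how accurate the method can become when both are chosen well, and whether the data alone can make that choice.

We observe $y_i=\mu_i+\xi_i$ at fixed inputs $x_1,\dots,x_n$. The errors $\xi_i$ are independent, with a common symmetric log-concave density $p$. The kernel matrix $K=(K(x_i,x_{i'}))$ is positive definite, and $\|g\|_K^2=g^\top K^{-1}g$. With $|r|_\epsilon=(|r|-\epsilon)_+$, the vector $f$ of fitted values solves

$$
\min_{f\in\mathbb R^n}\ \sum_{i=1}^n\rho(y_i-f_i)+\frac\lambda2\|f\|_K^2,
\qquad \rho(r)=\sum_{j=1}^m c_j|r|_{\epsilon_j}, \tag{1.1}
$$

where $0<\epsilon_1<\dots<\epsilon_m$ and $c_j\ge0$. The case $m=1$ is the ordinary SVR, with the intercept absorbed into the kernel. Larger $m$ gives nested tubes, much as composite quantile regression combines several quantiles (Zou & Yuan, 2008). We measure accuracy by

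$$
\|f-\mu\|_1=\frac1n\sum_i|f_i-\mu_i|.
$$

Gunter and Zhu (2007) computed the solution path in $\lambda$ for fixed $\epsilon$. They showed that the divergence of the fit equals the number of points on the elbows of the loss, and used this count to select $\lambda$. They also pointed to the difficulty of selecting $\epsilon$. The $\nu$-SVR replaces $\epsilon$ by another prespecified parameter (Schölkopf, Smola, Williamson, & Bartlett, 2000), and the path in $\epsilon$ can be computed (Wang, Yeung, & Lochovsky, 2006). Guidance on the value itself comes from parametric efficiency calculations for known errors (Smola, Murata, Schölkopf, & Müller, 1998) and from rules of thumb (Cherkassky & Ma, 2004).

A separate literature studies adaptation to the error distribution. Kao, Xu, and Zhang (2024) select the exponent of an $L_q$ loss. Compton and Valiant (2025) attain the Hellinger modulus, up to logarithmic factors, for the location of a symmetric log-concave density or a centered mixture of such densities. Compton and Schramm (2026) obtain such rates in polynomial time for linear regression with symmetric log-concave errors; theirs is the closest earlier result. Feng, Kao, Xu, and Samworth (2024) learn the asymptotically best convex loss in a linear model. In nonparametric regression there are local polynomial methods that adapt to the errors (Jirak, Meister, & Reiß, 2014; Young, Shah, & Samworth, 2026). There are also the very general $\rho$-estimators of Baraud, Birgé, and Sart (2017), which come without an efficient algorithm. None of these works gives an efficient method for arbitrary kernels and designs with a constant that is uniform over the error densities.

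This letter has two main results.

- We show that the likelihood evaluated at the SVR fit integrates to at most one, after a correction at each elbow point. This extends the divergence formula of Gunter and Zhu. It yields error bounds in terms of the elbow count, with no condition on the design.
- We give an algorithm that learns the tubes and $\lambda$ from at most $\log_2 n$ fits of criterion 1.1. It satisfies an oracle inequality with one universal constant for all $K$, $\mu$, and symmetric log-concave $p$. A matching lower bound holds for Sobolev kernels on a grid.

As an example, take the cubic spline kernel on an equally spaced design in $[0,1]$, and let the regression function range over the unit ball of its Hilbert space. Table 1 gives the rates that follow from corollary 1. The algorithm attains all four without being told which density is in force. Kernel ridge regression, at any fixed regularization parameter, has worst-case expected error of order at least $n^{-2/5}$ in every column.

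**Table 1: Minimax Mean Absolute Error for the Cubic Spline Kernel.**

| Errors | Normal | Triangular | Semicircle | Uniform |
|---|---|---|---|---|
| Order of $\omega(u)$ in equation 2.2 | $u^{1/2}$ | $(u/\log(1/u))^{1/2}$ | $u^{2/3}$ | $u$ |
| Rate | $n^{-2/5}$ | $(n\log n)^{-2/5}$ | $n^{-1/2}$ | $n^{-2/3}$ |

Section 2 describes the algorithm. Section 3 relates the error of a single fit to its elbow count. Section 4 gives upper and lower bounds for the selected model, and section 5 discusses their limits. The proofs are in the appendix.

## 2 Algorithm

**2.1 Problem Setup.** Unless stated otherwise, $C$, $c$, and the constants implied by $\lesssim$ and $\asymp$ are universal. Let $\psi=\rho'$, an odd nondecreasing step function with maximum $\psi_\infty=\sum_jc_j$. The solution of criterion 1.1 is characterized by

$$
f=K\theta/\lambda,\qquad \theta_i\in\partial\rho(y_i-f_i). \tag{2.1}
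$$

The *elbow set* $\mathcal E$ consists of the $i$ for which $y_i-f_i$ is a knot of $\rho$. We write $h_i=f_i-\mu_i$.

The kernel and the mean enter our bounds through

$$
N(\tau)=\log\det\Big(I+\frac K{n\tau}\Big),\qquad
A(\tau)=\min_{g\in\mathbb R^n}\big\{\|g-\mu\|_\infty+\sqrt\tau\,\|g\|_K\big\}.
$$

The first is an effective dimension, familiar as an information gain (Srinivas, Krause, Kakade, & Seeger, 2010). It decreases continuously from $\infty$ to $0$. The second is an approximation error, and it is nondecreasing.

To describe the errors, let $T(z)=\Pr(\xi>z)$. For $0<q\le1/2$, put

$$
P(q)=p(T^{-1}(q)),\qquad H(q)=P(q)/q,\qquad \sigma=1/H(1/2)=1/(2p(0)).
$$

Symmetry and log-concavity imply that $P$ is concave and nondecreasing, and that the hazard $p/T$ is nondecreasing. Hence $H(q)\le H(\gamma q)\le H(q)/\gamma$ for $0<\gamma\le1$. For $z\ge0$ we also have $T(z)\le\sigma p(z)$ and $2T(z)\le e^{-z/\sigma}$. For $0<u\le 1/2$, define

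$$
\mathcal I(u)=\int_0^{1/2}\min\{H(q),H(u)\}^2\,dq,\qquad
\omega(u)=\sqrt{u/\mathcal I(u)}. \tag{2.2}
$$

The quantity $\mathcal I(u)$ plays the part of a Fisher information in which tails of probability less than $u$ are not resolved. Directly from the definition,

$$
\omega(1/2)=\sigma,\qquad \omega(u)\le 1/H(u),\qquad
\gamma^{3/2}\omega(u)\le\omega(\gamma u)\le\gamma^{1/2}\omega(u). \tag{2.3}
$$

Of all these quantities, the algorithm uses only $N$.

**2.2 Initialization.** Fix a small universal constant $\kappa>0$. Put $q_m=2^{-m-1}$, and define $\tau_m$ by $N(\tau_m)=\kappa nq_m$. Stage 0 sets $\epsilon_0=0$ and computes the ridge fit

$$
f^0=K(K+n\tau_0I)^{-1}y.
$$

**2.3 The Stages.** Each stage adds a wider tube and halves the effective dimension. Stages $m=1,2,\dots$ are run for as long as $\kappa nq_m\ge\log n$.

1. *New tube.* Let $\tilde\epsilon_m$ be the $\lceil2nq_m\rceil$th largest of the $|y_i-f^{m-1}_i|$. Stop if $\tilde\epsilon_m\le\epsilon_{m-1}$. Otherwise, round $\tilde\epsilon_m-\epsilon_{m-1}$ down to an integer power of $1.001$, call the result $\ell_m$, and set $\epsilon_m=\epsilon_{m-1}+\ell_m$.

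2. *New loss.* Let $\hat P$ be the least nondecreasing concave majorant on $[0,q_1]$ of the points $(0,0)$ and $(q_j,q_j/\ell_j)$, $1\le j\le m$. Let $d_j$ be its left derivative at $q_j$. Define $\rho_m$ to have slope $0$ on $(0,\epsilon_1)$ and slope $d_j+1/\ell_1$ on $(\epsilon_j,\epsilon_{j+1})$, with the last interval extending to $\infty$. Since $0\le d_1\le\dots\le d_m$, the even function $\rho_m$ with $\rho_m(0)=0$ has the form in criterion 1.1.

3. *New fit.* Put $\hat{\mathcal I}_m=\sum_{j=1}^mq_j/\ell_j^2$. Let $f^m$ solve criterion 1.1 with loss $\rho_m$ and $\lambda_m=n\tau_m\hat{\mathcal I}_m$.

4. *Test.* Put $\hat\omega_m=(q_m/\hat{\mathcal I}_m)^{1/2}$ and $\hat\omega_0=\ell_1$. Accept the stage if $\|f^m-f^j\|_1\le\hat\omega_j$ for all $0\le j<m$. Otherwise stop.

The output $\hat f$ is the last accepted fit, where stage 0 counts as accepted. Step 2 adapts the concave majorant construction of Feng et al. (2024), and step 4 is the rule of Lepski (1990).

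There is also a *one-tube version*. At stage $m$, let $j\le m$ maximize $q_j/\ell_j^2$, and call the maximum $\hat{\mathcal J}_m$. Let $\tilde f^m$ be the ordinary SVR with $\epsilon=\epsilon_j$ and $\lambda=\ell_j\lambda_m$, and put $\tilde f^0=f^0$. Apply step 4 to the $\tilde f^m$, with $\hat{\mathcal J}_m$ in place of $\hat{\mathcal I}_m$, and call the output $\tilde f$. In this version the fits $f^m$ serve only to supply residuals for step 1.

**2.4 Computational Cost.** One eigendecomposition of $K$ gives $f^0$ and all the $\tau_m$. There are at most $\log_2n$ further stages. The fit at stage $m$ is an SVR on $m$ copies of the data, each copy having its own width and cost. Its dual is a box-constrained convex quadratic program in $2nm$ variables. No data are held out.

## 3 Degrees of Freedom

If $f$ were independent of $y$, a product of densities $\prod_i\pi_i(y_i\mid f_i)$ would integrate to one. Wasserman, Ramdas, and Balakrishnan (2020) secure such independence by splitting the sample. For the SVR, the dependence can instead be paid for at the elbows.

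**Lemma 1.** *Let $\rho$ be any convex piecewise linear loss with finitely many knots. For each $i$, let $\pi_i(y\mid t)$ be a jointly measurable family of probability densities in $y$. Suppose that for every knot $r$, the function*

$$
G_i(r,t)=\int_{-\infty}^{t+r}\pi_i(y\mid t)\,dy
$$

*is nondecreasing and locally absolutely continuous in $t$. Then, with $f$ and $\mathcal E$ regarded as functions of $y$,*

$$
\int_{\mathbb R^n}\prod_{i\notin\mathcal E}\pi_i(y_i\mid f_i)\prod_{i\in\mathcal E}(\partial_tG_i)(y_i-f_i,f_i)\,dy\le1. \tag{3.1}
$$

To see the connection with degrees of freedom, suppose the errors are standard normal. Let $\pi_i(\cdot\mid t)$ be normal with variance one and mean $\mu_i+s(t-\mu_i)$. Inequality 3.1 becomes

$$
\mathbb E\Big[(1-s)^{|\mathcal E|}\exp\Big(s\sum_i\xi_ih_i-\frac{s^2}2\sum_ih_i^2\Big)\Big]\le1,\qquad s<1.
$$

Equality holds at $s=0$, so the derivative vanishes there. This gives $\mathbb E|\mathcal E|=\sum_i\operatorname{cov}(f_i,y_i)$, the unbiasedness result of Gunter and Zhu (2007). The normal case resembles the Steiner formula for cones (McCoy & Tropp, 2014). The device of summing over interpolated subsets goes back to Koenker and Bassett (1978).

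The next lemma controls the size of the elbow set.

**Lemma 2.** *For every integrable $W\ge0$ on $[-\psi_\infty,\psi_\infty]$,*

$$
\mathbb E\prod_{i\in\mathcal E}\Big(1+\frac{W(\theta_i)}{p(\xi_i)}\Big)\le\det\Big(I+\frac{\int W}{\lambda}K\Big).
$$

We call the loss *calibrated* if

$$
\int_z^\infty\psi\,p\le p(z)\qquad\text{for all }z\ge0. \tag{3.2}
$$

Because $\psi$ is odd, the left side then lies in $[0,p(z)]$ for every real $z$. For a calibrated loss, lemma 1 gives exponential inequalities at the price of a factor 2 for each elbow point.

**Lemma 3.** *Let $\rho$ be calibrated, and put $w=|\psi|+1/\sigma$ and $\eta=1/120$. Let $a(z,h)=a(-z,-h)$ be Lipschitz on $\mathbb R^2$ and bounded in $z$ for each $h$. Suppose that the following hold for $h>0$, the statements about derivatives holding almost everywhere:*

1. *$a\ge-2$, $a(0,h)\le0$, and $|\partial_za|\le3w(z)$ where $a>0$.*
2. *$\partial_ha=a_1-a_2$, where $|a_1|\le2w(z)$, and $a_2\ge0$ vanishes where $a>0$ and satisfies $\int a_2\,dz\le2$.*

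*Then, with $Z(h)=\int e^{\eta a(z,h)}p(z)\,dz$,*

$$
\mathbb E\Big[2^{-|\mathcal E|}\prod_{i=1}^n\frac{e^{\eta a(\xi_i,h_i)}}{Z(h_i)}\Big]\le1.
$$

**Theorem 1.** *Fix $\lambda>0$ and a calibrated loss with $\epsilon_1\ge\nu\sigma$ and $c_1\ge\nu/\sigma$ for some $\nu>0$. Let $0<u\le T(\epsilon_m)$ and $x>0$, and let $g\in\mathbb R^n$ satisfy $\|g-\mu\|_\infty\le1/H(u)$. Put*

$$
V=\mathbb E\psi(\xi)^2,\qquad B=\lambda\|g\|_K^2+n\,\mathcal I(u)\|g-\mu\|_\infty^2+x,\qquad D=|\mathcal E|+B.
$$

*With probability at least $1-4e^{-x}$,*

$$
\|f-\mu\|_1\le C_\nu\Big(\sqrt{\frac D{nV}}+\frac{\psi_\infty D}{nV}\Big), \tag{3.3}
$$

$$
\sum_i\min\big\{(\rho(\xi_i)-\rho(y_i-f_i))^2,\,1\big\}\le CD, \tag{3.4}
$$

$$
|\mathcal E|\le C\big(\log\det(I+\mathcal I(u)K/\lambda)+B\big). \tag{3.5}
$$

*Here $C_\nu$ depends only on $\nu$.*

By inequality 3.3, the observed elbow count acts as the dimension of the model for every symmetric log-concave density. Inequality 3.4 says that large residuals track large errors apart from $O(D)$ exceptions. This is what lets each stage place the next tube.

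## 4 Accuracy of the Selected Model

The one-tube counterpart of $\mathcal I(u)$ is $\mathcal J(u)=\max_{u\le q\le1/2}qH(q)^2$. Since $\mathcal J(u)\le\mathcal I(u)\le\mathcal J(u)(1+\log(1/(2u)))$, the ratio

$$
\gamma_n=\sup_{1/n\le u\le1/2}\sqrt{\mathcal I(u)/\mathcal J(u)}
$$

lies between $1$ and $\sqrt{1+\log n}$. It is bounded in $n$ for normal, Laplace, logistic, semicircle, and uniform errors. It has order $\sqrt{\log n}$ for triangular errors.

**Theorem 2.** *There are universal constants $\kappa$ and $C$ with the following property. For every positive definite $K$, every $\mu\in\mathbb R^n$, and every symmetric log-concave $p$, with probability at least $1-C/n$,*

$$
\|\hat f-\mu\|_1\le C\inf_\tau\Big\{A(\tau)+\omega\Big(\frac{N(\tau)+\log n}n\Big)\Big\}. \tag{4.1}
$$

*The infimum is over all $\tau$ with $N(\tau)+\log n\le\kappa n/2$. The one-tube output $\tilde f$ satisfies the same bound multiplied by $\gamma_n$.*

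The next result shows that $\omega$ also limits estimators that know $p$.

**Theorem 3.** *Let $p$ be symmetric and log-concave.*

*(a) If $|t|\le\omega(u)$, then $\int(\sqrt{p(z)}-\sqrt{p(z-t)})^2dz\le12u$.*

*(b) Let $v_1,\dots,v_d\in[-1,1]^n$ have disjoint supports of size at most $b\ge1$, and let $0<t\le\omega(1/(24b))$. For every estimator $\hat\mu$, which may depend on $p$, there is a mean $\mu=t\sum_js_jv_j$ with $s\in\{0,1\}^d$ such that*

$$
\Pr\Big(\|\hat\mu-\mu\|_1\ge\frac t{32}\sum_j\|v_j\|_1\Big)\ge\frac1{16}.
$$

The Hellinger modulus at $u$ is the largest shift of $p$ whose squared Hellinger distance from $p$ is at most $u$. By part a and equation 2.3, $\omega(u)$ is at most a universal multiple of this modulus. Theorem 2 therefore also holds with the modulus in place of $\omega$.

**Corollary 1.** *Let the design be a regular grid in $[0,1]^k$. Let the kernel generate the Sobolev space of integer order $s>k/2$, with an equivalent norm. Let $\mathcal F$ be either the Hölder ball of order $\alpha\in(0,s]$ and radius $R$, or the Sobolev ball of order $\alpha=s$ and radius $R$. There are constants $c',C'>0$, depending only on the kernel, $k$, and $\alpha$, such that the following holds for every symmetric log-concave $p$. Suppose that*

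$$
Rd^{-\alpha/k}=\omega(d/n)\qquad\text{for some real }d\in[\log n,\ c'n].
$$

*Then:*

1. *For every regression function in $\mathcal F$, we have $\|\hat f-\mu\|_1\le C'\omega(d/n)$ with probability at least $1-C/n$.*
2. *Every estimator, even one that knows $p$ and $\mathcal F$, has error at least $c'\omega(d/n)$ with probability at least $1/16$ for some member of $\mathcal F$.*

The constants do not depend on $p$ or $R$, so both may vary with $n$. The algorithm is given none of $p$, $R$, and $\alpha$. Table 1 is the case $k=1$, $\alpha=2$.

Linear smoothers cannot share these gains. The first and second absolute moments of a log-concave variable determine each other up to universal factors. The expected error of a fixed linear smoother is therefore comparable to its expected error under normal errors of the same variance, to which the lower bound applies.

## 5 Discussion

We have shown that the tube width can change the rate of convergence of the SVR, and that it can be learned together with $\lambda$. In the setting of corollary 1, nested tubes reach the minimax rate for every symmetric log-concave density. One tube reaches it whenever $\gamma_n$ is bounded.

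The absolute error in theorem 2 cannot be replaced by the root mean squared error without conditions on $K$. Take uniform errors, $K=\operatorname{diag}(1,\delta,\dots,\delta)$ with $\delta$ very small, and $\mu=(\mu_1,0,\dots,0)$ with $|\mu_1|\le1$. At $\tau=n^{-2}$, the bound 4.1 is $O(\log n/n)$. But $\mu_1$ is observed only once, so the worst-case root mean squared error of any estimator has order at least $n^{-1/2}$.

Our results concern the design points, and we do not claim that the bound 4.1 is minimax for every individual $K$. The constant $\kappa$ from the proof is very conservative, and we have not studied the algorithm numerically. Prediction at new inputs and asymmetric errors are natural next questions. Lemma 1 assumes nothing about the errors, so it remains available for the latter.

## Appendix: Proofs

**A.1 Proof of Lemma 1.** Let the knots be $r_1<\dots<r_L$, and put $r_0=-\infty$ and $r_{L+1}=\infty$. Let $b_j$ be the slope of $\rho$ on $(r_j,r_{j+1})$. Take $\theta\in[b_0,b_L]^n$ and $f=K\theta/\lambda$. By condition 2.1, the responses that produce $\theta$ are exactly those with

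$$
y_i=f_i+r_j\ \text{ if }\theta_i\in(b_{j-1},b_j),\qquad
y_i-f_i\in[r_j,r_{j+1}]\ \text{ if }\theta_i=b_j.
$$

These alternatives divide the cube into finitely many cells. Fix a cell. Let $F$ be its set of coordinates of the first kind, and let $j(i)$ be the index attached to coordinate $i$. Apart from a null set of responses, $\mathcal E=F$. Since $K_{FF}$ is invertible, $f_F$ is an affine coordinate system on the cell. After we integrate out $y_i$ for $i\notin F$, the cell contributes

$$
\int\prod_{i\in F}\partial_tG_i(r_{j(i)},f_i)\prod_{i\notin F}\big[G_i(r_{j(i)+1},f_i)-G_i(r_{j(i)},f_i)\big]\,df_F. \tag{A.1}
$$

Suppose first that $G_i(r,\cdot)$ is strictly increasing for each knot $r$. By a change of variables, expression A.1 is the volume of the set of $v\in[0,1]^n$ such that, for some $\theta$ in the cell,

$$
v_i=G_i(r_{j(i)},f_i)\ \ (i\in F),\qquad
G_i(r_{j(i)},f_i)<v_i<G_i(r_{j(i)+1},f_i)\ \ (i\notin F).
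$$

It suffices to show that these sets are disjoint. Suppose $\theta$ and $\theta'$ give the same $v$. If $\theta_i>\theta_i'$, there is a $j$ with $\theta_i>b_{j-1}$ and $\theta'_i<b_j$. Then

$$
G_i(r_j,f_i)\le v_i\le G_i(r_j,f_i'),
$$

so $f_i\le f_i'$. Consequently $(\theta-\theta')^\top K(\theta-\theta')\le0$, and $\theta=\theta'$.

In general, replace $\pi_i$ by $(1-\delta)\pi_i$ plus $\delta$ times the standard normal density. This makes $G_i$ strictly increasing, and the new integrand is at least $(1-\delta)^n$ times the old one. Let $\delta\to0$. ∎

**A.2 Proof of Lemma 2.** Expand the product as a sum over $S\subseteq\{1,\dots,n\}$. Conditionally on $y_{S^c}$, the term indexed by $S$ has expectation at most

$$
\int 1\{S\subseteq F\}\prod_{i\in S}W(\theta_i)\,dy_S, \tag{A.2}
$$

with $F$ as in section A.1.

The map $y_S\mapsto\theta_S$ is injective on $\{S\subseteq F\}$. Indeed, suppose $\theta_S=\theta_S'$. Monotonicity of $\partial\rho$ gives $(\theta_i-\theta_i')(f_i-f_i')\le0$ for $i\notin S$. Thus $\theta=\theta'$ as before, and $\theta$ determines $y_S$.

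On each cell this map is affine, with matrix $\lambda(K_{FF}^{-1})_{SS}\succeq\lambda K_{SS}^{-1}$. Hence expression A.2 is at most $(\int W)^{|S|}\det(K_{SS}/\lambda)$. Summing these principal minors proves the lemma. ∎

**A.3 Proof of Lemma 3.** Put $R(z)=e^{\eta a(z,h)}$ and $p_h=pR/Z(h)$. A subscript $h$ denotes probabilities and moments under $p_h$. We apply lemma 1 with $\pi_i(y\mid t)=p_{t-\mu_i}(y-\mu_i)$.

The function $h\mapsto\int_{-\infty}^{h+r}p_h$ is locally Lipschitz. With $z=h+r$, its derivative is almost everywhere

$$
p_h(z)-\eta\operatorname{cov}_h\big(1\{\xi>z\},\,\partial_ha(\xi,h)\big).
$$

We will show that the covariance is at most $53p_h(z)$. The derivative is then at least $p_h(z)/2$, and lemma 1 gives the result. By symmetry we may assume $h>0$.

Let $\tilde R=\max(R,1)$. Then $R\le\tilde R\le e^{2\eta}R$ and $|\tilde R'|\le3\eta w\tilde R$. For $z\ge0$, calibration and $T\le\sigma p$ give $\int_z^\infty wp\le2p(z)$. Integration by parts yields

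$$
\int_z^\infty w\tilde Rp\le2\tilde R(z)p(z)+6\eta\int_z^\infty w\tilde Rp.
$$

The same argument applies to the left tail. Let $O_z$ be the event $\{\xi>z\}$ if $z\ge0$, and the event $\{\xi\le z\}$ otherwise. Using $R(0)\le1$ and $Z(h)\ge e^{-2\eta}$, we obtain

$$
\mathbb E_h[w;O_z]\le4p_h(z),\qquad
\Pr\nolimits_h(O_z)\le4\sigma p_h(z),\qquad
\mathbb E_hw\le8p_h(0)\le5/\sigma.
$$

The contribution of $a_1$ to the covariance is therefore at most

$$
\mathbb E_h[|a_1|;O_z]+\Pr\nolimits_h(O_z)\,\mathbb E_h|a_1|\le48p_h(z).
$$

For the contribution of $-a_2$, recall that $R\le1$ wherever $a_2>0$. If $z\ge0$, it is at most

$$
\Pr\nolimits_h(O_z)\,\mathbb E_ha_2\le4\sigma p_h(z)\cdot2p(0)/Z(h)\le5p_h(z).
$$

If $z<0$, it is at most $\mathbb E_h[a_2;O_z]\le2p(z)/Z(h)\le3p_h(z)$. ∎

**A.4 Proof of Theorem 1.** Write

$$
\Delta(z,h)=\rho(z)-\rho(z-h),\qquad \phi(s)=\min(s^2,1),\qquad \Gamma(h)=\mathbb E\,\phi(\Delta(\xi,h)),
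$$

and $\Delta_i=\Delta(\xi_i,h_i)$. We abbreviate $\mathcal I(u)$ to $\mathcal I$. Calibration implies $\psi(\epsilon_j+)\le p(\epsilon_j)/T(\epsilon_j)$, and hence $\psi_\infty\le H(u)$.

*Step 1: An exponential moment.* We claim that

$$
\mathbb E\,e^{\Delta(\xi,h)}\le1\qquad\text{for every fixed }h. \tag{A.3}
$$

This is the central condition of van Erven, Grünwald, Mehta, Reid, and Williamson (2015); see Zhang (2006) for its use in risk bounds.

For $h\ge0$, the function $L(z)=e^{\Delta(z,h)}$ is bounded and nondecreasing. Moreover,

$$
\frac d{dh}\mathbb EL(\xi)=\mathbb E[\psi(\xi-h)L(\xi)]=\mathbb E[\psi(\xi)L(\xi)]-\mathbb EL'(\xi).
$$

Integration by parts and condition 3.2 give

$$
\mathbb E[\psi L]=\int L'(z)\Big(\int_z^\infty\psi p\Big)dz\le\mathbb EL'.
$$

So the derivative is nonpositive, which proves the claim for $h\ge0$. The case $h<0$ is symmetric.

*Step 2: The density near a knot.* For $0<\theta\le H(u)$, let $z_\theta$ be the least $z\ge0$ with $p(z)/T(z)\ge\theta$. Put $W(\pm\theta)=p(z_\theta)$. If $\theta\le1/\sigma$, then $W(\theta)=p(0)$. Otherwise $W(\theta)=\theta T(z_\theta)$. Since $T(z_\theta)$ is the length of $\{q\le1/2:H(q)\ge\theta\}$,

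$$
\int_0^{H(u)}W\le\frac1{2\sigma^2}+\frac{\mathcal I}2\le\frac{3\mathcal I}2. \tag{A.4}
$$

For $0<\theta\le\psi(\epsilon_j+)$ and every $h$, we also have

$$
p(\epsilon_j+h)\le W(\theta)\,e^{(-\theta h)_+}. \tag{A.5}
$$

To see this, note that $z_\theta\le\epsilon_j$, and put $z=(\epsilon_j+h)_+$, so that $p(\epsilon_j+h)\le p(z)$. If $z\ge z_\theta$, then $p(z)\le W(\theta)$. If $z<z_\theta$, the hazard is at most $\theta$ on $[z,z_\theta]$, an interval of length at most $-h$. In that case $p(z)\le\theta T(z)\le\theta T(z_\theta)e^{-\theta h}$.

*Step 3: The approximation error.* Put $\beta_i=g_i-\mu_i$ and $\delta_i=\Delta(\xi_i,\beta_i)$. These variables are independent, and $|\delta_i|\le\psi_\infty|\beta_i|\le1$.

The even function $\beta\mapsto\mathbb E\rho(\xi-\beta)$ has second derivative $\sum_jc_j[p(\epsilon_j+\beta)+p(\epsilon_j-\beta)]$. By inequalities A.4 and A.5, this is at most $3e\mathcal I$ when $|\beta|\le1/H(u)$. Hence $-\mathbb E\delta_i\le C\mathcal I\beta_i^2$.

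On $[-1,1]$ we have $e^\delta\ge1+\delta+\delta^2/e$, so inequality A.3 gives $\mathbb E\delta_i^2\le-e\,\mathbb E\delta_i$. Therefore

$$
\mathbb Ee^{-\delta_i}\le1-\mathbb E\delta_i+\mathbb E\delta_i^2\le\exp(C\mathcal I\beta_i^2).
$$

It follows that $-\sum_i\delta_i\le CB$ with probability at least $1-e^{-x}$.

*Step 4: The main inequality.* Let $\chi(s)=\max(s,-2)+\phi(s)/8$, so that $0\le\chi'\le5/4$. We check that $a=\chi(\Delta)$ satisfies the conditions of lemma 3. For $h>0$ it is nondecreasing in $z$, and it lies in $[-2,0]$ for $z\le h/2$.

- For $z>h/2$, we have $|\psi(z-h)|\le\psi(z)$. Hence $|\partial_za|\le3w$ and $|\partial_ha|\le2w$, and we take $a_2=0$.
- For $z<h/2$, we have $\partial_ha=\chi'(\Delta)\psi(z)-\partial_za$. We take $a_2=\partial_za$, whose integral is at most 2.

To bound $Z(h)$, put $Q(s)=e^s-1-\max(s,-2)$. Then $Q\ge\phi/e$ everywhere, and $Q(s)\ge s^2e^{s/3}/2$ for $s\ge0$. These two facts give $\chi^2e^{\eta\chi_+}\le12Q$. By Taylor's theorem,

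$$
\frac{e^{\eta\chi(s)}-1}\eta\le\chi(s)+6\eta Q(s)\le e^s-1-\frac{\phi(s)}8.
$$

With inequality A.3, this shows that $Z(h)\le\exp(-\eta\Gamma(h)/8)$. Lemma 3 and Markov's inequality now give, with probability at least $1-e^{-x}$,

$$
\sum_i\chi(\Delta_i)+\frac18\sum_i\Gamma(h_i)\le C(|\mathcal E|+x).
$$

By convexity, $\Delta_i\ge\delta_i+\theta_i(f_i-g_i)$. Put $\zeta_i=(-\theta_ih_i-4)_+$. Since $|\delta_i|\le1$ and $|\theta_i\beta_i|\le1$,

$$
\max(\Delta_i,-2)\ge\delta_i+\theta_i(f_i-g_i)+\zeta_i.
$$

Also, $\theta^\top(f-g)=\lambda f^\top K^{-1}(f-g)\ge-\lambda\|g\|_K^2/4$. Combining these bounds with step 3, we obtain

$$
\sum_i\zeta_i+\sum_i\phi(\Delta_i)+\sum_i\Gamma(h_i)\le C_0D \tag{A.6}
$$

for a universal $C_0$. This contains inequality 3.4.

*Step 5: The elbow count.* Apply lemma 2 to $W/3$. By inequality A.4, with probability at least $1-e^{-x}$,

$$
\sum_{i\in\mathcal E}\log\Big(1+\frac{W(\theta_i)}{3p(\xi_i)}\Big)\le\log\det(I+\mathcal IK/\lambda)+x.
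$$

By inequality A.5 and its mirror image, each elbow point with $\zeta_i\le2C_0$ contributes at least $\log(1+e^{-2C_0-4}/3)$ to this sum. By inequality A.6, at most $D/2=(|\mathcal E|+B)/2$ points have $\zeta_i>2C_0$. Rearranging gives inequality 3.5.

*Step 6: Errors up to $2\epsilon_1$.* Keeping only the errors whose sign is opposite to that of $h$, we have

$$
\Gamma(h)\ge\int_0^\infty\phi\big(\rho(z+|h|)-\rho(z)\big)\,p(z)\,dz.
$$

Put $\bar h=\min(|h|,2\epsilon_1)$. Then $\rho(z+|h|)-\rho(z)\ge(\bar h/2)\psi(z+\bar h/2)$. Since $\psi$ vanishes on $[0,\epsilon_1)$,

$$
\Gamma(h)\ge\int_{\epsilon_1}^\infty\phi(\bar h\psi(z)/2)\,p(z-\bar h/2)\,dz.
$$

Split this integral at $z_*=\inf\{z:\bar h\psi(z)\ge2\}$. The part below $z_*$ is at least $(\bar h^2/4)\int_0^{z_*}\psi^2p$. If $z_*$ is finite, the part above it equals

$$
T(z_*-\bar h/2)\ge\frac{\bar h}2p(z_*)\ge\frac{\bar h}{2\psi_\infty}\int_{z_*}^\infty\psi^2p,
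$$

where the last step uses calibration. Thus $\Gamma(h)\ge(V/8)\min(\bar h^2,\bar h/\psi_\infty)$. Inequality A.6 and the Cauchy–Schwarz inequality give

$$
\frac1n\sum_i\bar h_i\le C\Big(\sqrt{\frac D{nV}}+\frac{\psi_\infty D}{nV}\Big). \tag{A.7}
$$

*Step 7: Larger errors.* Let $S=\{i:|h_i|>2\epsilon_1\}$. Apply lemma 3 to

$$
a(z,h)=\min\{|z|,(|h|-2\epsilon_1)_+\}/\sigma,
$$

with $a_2=0$. Here $Z(h_i)=1$ for $i\notin S$, and $Z\le1/(1-\eta)$ always. So with probability at least $1-e^{-x}$,

$$
\sum_{i\in S}\min\{|\xi_i|,\,|h_i|-2\epsilon_1\}\le C\sigma(|S|+D).
$$

If $|h_i|-2\epsilon_1>|\xi_i|$, the residual $\xi_i-h_i$ lies outside the first tube and has sign opposite to $h_i$. Then $c_1|h_i|\le-\theta_ih_i\le\zeta_i+4$. Altogether,

$$
\sum_i(|h_i|-\bar h_i)\le C_\nu\sigma(|S|+D).
$$

Finally, $2\nu\sigma|S|\le\sum_i\bar h_i$. Calibration at $z=0$ gives $V\le\psi_\infty\mathbb E|\psi|\le\psi_\infty/\sigma$, so $\sigma D\le\psi_\infty D/V$. Inequality 3.3 now follows from inequality A.7. ∎

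**A.5 Proof of Theorem 2.** In steps 1 to 4, the constants do not depend on $\kappa$. Let $M$ be the largest $m$ with $\kappa nq_m\ge\log n$. We may assume $M\ge0$, since otherwise the infimum is over an empty set.

Call stage $m\le M$ *safe* if $A(\tau_m)\le\sqrt\kappa\,\omega(q_m)$. This is a deterministic property, and the safe stages form an initial segment. Call $(\ell_1,\dots,\ell_m)$ *accurate* if

$$
0.9\,q_j\le T(\epsilon_j)\le1.1\,q_j,\qquad j=1,\dots,m.
$$

*Step 1: Accurate tubes give a good loss.* Suppose the sequence is accurate. The interval $(\epsilon_{j-1},\epsilon_j)$ has probability between $0.7q_j$ and $1.3q_j$. On it, $p$ lies between $0.9P(q_j)$ and $2.2P(q_j)$. Hence

$$
0.3\le\ell_jH(q_j)\le1.5. \tag{A.8}
$$

It follows that $\ell_1\asymp\sigma$, $\hat{\mathcal I}_m\asymp\mathcal I(q_m)$, and $\hat\omega_j\asymp\omega(q_j)$ for $0\le j\le m$. Because $P$ is concave and nondecreasing, it also follows that

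$$
\tfrac23P(q_j)\le\hat P(q_j)\le\tfrac{10}3P(q_j).
$$

In particular, the last slope of $\rho_m$ has order $H(q_m)$.

Next we check calibration. For $z\in[\epsilon_j,\epsilon_{j+1})$ with $1\le j<m$,

$$
\int_z^\infty\rho_m'\,p\le1.1\sum_{l=j}^md_lq_l+\frac{T(z)}{\ell_1}\le2.2\hat P(q_j)+\frac{\sigma p(z)}{\ell_1}\lesssim p(z).
$$

For $z\ge\epsilon_m$, the integral is $\lesssim H(q_m)T(z)\lesssim p(z)$. The case $0\le z<\epsilon_1$ follows from the case $z=\epsilon_1$. Thus $\rho_m/C_1$ is calibrated for a universal $C_1$.

Finally, accuracy and Hardy's inequality give

$$
\mathbb E\rho_m'(\xi)^2\gtrsim\int_0^{q_1}\hat P'(q)^2\,dq\ge\frac14\int_0^{q_1}\Big(\frac{\hat P(q)}q\Big)^2dq\ge\frac{\hat{\mathcal I}_m}8. \tag{A.9}
$$

The last inequality holds because $\hat P(q)/q\ge1/\ell_j$ on $[q_j/2,q_j]$.

*Step 2: The fit at a safe stage.* Fix a safe stage $m\ge1$ and a deterministic accurate sequence. Dividing $\rho_m$ and $\lambda_m$ by $C_1$ leaves the fit unchanged. Apply theorem 1 to the rescaled problem, with a universal $\nu$, with $u=0.9q_m$ and $x=14\log n$, and with $g$ attaining $A(\tau_m)$. The condition on $g$ follows from safety and equation 2.3.

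Since $\lambda_m\asymp n\tau_m\mathcal I(q_m)$, we have $B\lesssim\kappa nq_m$. The log determinant in inequality 3.5 is $\lesssim N(\tau_m)=\kappa nq_m$. So $D\lesssim\kappa nq_m$. Using inequality A.9 and $H(q_m)\omega(q_m)\le1$, we obtain

$$
\|f^m-\mu\|_1\le C\sqrt\kappa\,\omega(q_m). \tag{A.10}
$$

The loss has slope of order $H(q_m)$ beyond $\epsilon_m$. Inequality 3.4 therefore shows that all but $C\kappa nq_m$ indices satisfy

$$
\big|\max(|y_i-f_i^m|,\epsilon_m)-\max(|\xi_i|,\epsilon_m)\big|\le0.01/H(q_m). \tag{A.11}
$$

By inequality A.8 and the rounding, each $\ell_j$ in an accurate sequence has fewer than $2^{11}$ possible values. Since $2^m\le n$, there are at most $n^{11}$ such sequences of length $m$. So with probability at least $1-C/n$, statements A.10 and A.11 hold for all safe stages $m\ge1$ and all rounded accurate sequences at once. This covers the dependence of the loss on the data.

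For stage 0, put $S_0=K(K+n\tau_0I)^{-1}$. Then $\|(I-S_0)\mu\|_2\le\sqrt n\,A(\tau_0)$, where $\|\cdot\|_2$ is the Euclidean norm. Also $\operatorname{tr}S_0\le N(\tau_0)=\kappa n/2$. The quadratic form $\|S_0\xi\|_2^2$ therefore has mean at most $\kappa n\sigma^2$ and variance at most $C\kappa n\sigma^4$. By Chebyshev's inequality, with probability at least $1-C/(\kappa n)$,

$$
n^{-1/2}\|f^0-\mu\|_2\le A(\tau_0)+\sqrt{2\kappa}\,\sigma,\qquad\|\xi\|_1\le2\sigma. \tag{A.12}
$$

If stage 0 is safe, this gives statements A.10 and A.11 for $m=0$.

*Step 3: The next tube is accurate.* For $m<M$, define $z_-<z_+$ by $T(z_-)=1.05q_{m+1}$ and $T(z_+)=0.95q_{m+1}$. By Chernoff's bound, outside an event of probability $2e^{-cnq_m}\le2n^{-c/\kappa}$,

$$
\#\{i:|\xi_i|>z_+\}\le0.97\cdot2nq_{m+1},\qquad
\#\{i:|\xi_i|>z_-\}\ge1.03\cdot2nq_{m+1}.
$$

We work on the event that these bounds hold for all $m<M$, together with the events of step 2.

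Suppose stage $m$ is safe and its tubes are accurate, and put $\ell=1/H(q_m)$. Beyond $\epsilon_m$ we have $p\le2.2q_{m+1}/\ell$. In particular, $z_--\epsilon_m\ge\ell/3$. For small $\kappa$, statement A.11 has fewer than $0.03\cdot2nq_{m+1}$ exceptions. Therefore

$$
z_--0.01\ell\le\tilde\epsilon_{m+1}\le z_++0.01\ell,
$$

and $T(\tilde\epsilon_{m+1})/q_{m+1}$ lies in $[0.928,1.072]$.

The argument for inequality A.8 gives $0<\tilde\epsilon_{m+1}-\epsilon_m\le1.5\ell$. Rounding thus moves the tube by at most $0.0015\ell$, which changes the ratio by at most $0.0033$. So the extended sequence is accurate.

*Step 4: Safe stages are accepted.* Let stage $m$ be safe with accurate tubes, and let $j<m$. By inequality A.10,

$$
\|f^m-f^j\|_1\le C\sqrt\kappa\,\omega(q_j)\le\hat\omega_j
$$

when $\kappa$ is small. By induction with step 3, every safe stage is reached, has accurate tubes, and is accepted. We now fix $\kappa$ and allow constants to depend on it.

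*Step 5: The oracle inequality.* Take $\tau$ with $u=(N(\tau)+\log n)/n\le\kappa/2$. Let $m_1$ be the largest $m$ with $\kappa q_m\ge u$. Then $0\le m_1\le M$, $\tau_{m_1}\le\tau$, and $q_{m_1}<2u/\kappa$.

Suppose stage 0 is safe, and let $m_*$ be the last safe stage. The output either equals $f^{m_*}$ or has passed the test against it. Hence $\|\hat f-\mu\|_1\lesssim\omega(q_{m_*})$. There are two cases.

- If $m_*\ge m_1$, then $\omega(q_{m_*})\lesssim\omega(u)$ by equation 2.3.
- If $m_*<m_1$, then stage $m_*+1$ is not safe, so $\omega(q_{m_*})\lesssim A(\tau_{m_*+1})\le A(\tau)$.

Suppose instead that stage 0 is not safe. Then $\sigma\lesssim A(\tau_0)\le A(\tau)$. The output either equals $f^0$ or lies within $\ell_1\le2\|y-f^0\|_1$ of it. Inequality A.12 gives $\|\hat f-\mu\|_1\lesssim A(\tau)$. This proves inequality 4.1.

*Step 6: One tube.* For an accurate sequence, the selected loss $|r|_{\epsilon_j}/\ell_j$ is calibrated after division by a universal constant, by inequality A.8 and monotonicity of the hazard. It satisfies

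$$
V\asymp\hat{\mathcal J}_m\asymp\mathcal J(q_m),\qquad\psi_\infty\lesssim\sqrt{\mathcal J(q_m)/q_m}.
$$

Apply theorem 1 with the same $u$, $g$, $x$, and union bound as in step 2. At every safe stage this gives

$$
\|\tilde f^m-\mu\|_1\le C\sqrt{\kappa q_m/\mathcal J(q_m)},
$$

with $C$ independent of $\kappa$. The right side decreases in $m$, so step 4 applies again, provided $\kappa$ was taken small enough. When stage 0 is safe, we conclude that

$$
\|\tilde f-\mu\|_1\lesssim\sqrt{q_{m_*}/\mathcal J(q_{m_*})}\le\gamma_n\,\omega(q_{m_*}).
$$

The rest of step 5 is unchanged. ∎

**A.6 Proof of Theorem 3.** For part a, take $t\ge0$ and $z_u=T^{-1}(u)$. Write the integrand as $(\sqrt{p(z+t/2)}-\sqrt{p(z-t/2)})^2$. The region $|z|>z_u-t/2$ contributes at most

$$
4T(z_u-t)\le4ue^{tH(u)}\le4eu.
$$

By the Cauchy–Schwarz inequality and $0\le P'\le H$, the remaining region contributes at most

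$$
t^2\int_{-z_u}^{z_u}\big((\sqrt p)'\big)^2=\frac{t^2}2\int_u^{1/2}P'(q)^2\,dq\le\frac{t^2\mathcal I(u)}2\le\frac u2.
$$

The sum is less than $12u$.

Part b is Assouad's argument (see Tsybakov, 2009). By part a, two means that differ in one $s_j$ give laws with squared Hellinger distance at most $1/2$. Their total variation distance is thus at most $2^{-1/2}$. Put $L=t\sum_j\|v_j\|_1$. Averaged over $s$, the expected error of any estimator is at least $(1-2^{-1/2})L/2\ge L/8$.

Apply this to the member of the family nearest to $\hat\mu$. Its error is at most $L$, so for some $s$ it is at least $L/16$ with probability at least $1/16$. The error of $\hat\mu$ is at least half as large. ∎

**A.7 Proof of Corollary 1.** Here constants may depend on the kernel, $k$, and $\alpha$.

Divide the unit cube into $J\le n$ equal cubes, each containing $\lesssim n/J$ design points. On each cube, a Sobolev function differs uniformly from its averaged Taylor polynomial of degree $s-1$ by $\lesssim J^{1/2-s/k}$ times its local Sobolev seminorm. So the map from a function to its values on the grid has an approximation of rank $\lesssim J$, with root mean squared error $\lesssim J^{-s/k}$ on the unit ball. It follows that the $j$th eigenvalue of $K/n$ is $\lesssim j^{-2s/k}$. For $\tau=d^{-2s/k}$, this gives $N(\tau)\lesssim d$.

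For the Sobolev ball, $A(\tau)\lesssim Rd^{-s/k}$ is immediate. For the Hölder ball, extend the function to $\mathbb R^k$ and mollify it at scale $d^{-1/k}$, using a smooth kernel with enough vanishing moments. The result has uniform error $\lesssim Rd^{-\alpha/k}$ and Sobolev norm $\lesssim Rd^{(s-\alpha)/k}$ on the cube. In both cases, $A(\tau)\lesssim Rd^{-\alpha/k}=\omega(d/n)$. If $c'$ is small, this $\tau$ is allowed in theorem 2, and the upper bound follows from equation 2.3.

For the lower bound, use $\lceil d^{1/k}\rceil^k$ equal cubes. Place in each a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one on the concentric cube of half the side. For small $c'$, the resulting vectors have disjoint supports of size $\lesssim n/d$, and $\sum_j\|v_j\|_1\gtrsim1$.

Every sum of these bumps with heights $0$ or $t$ has norm $\lesssim td^{\alpha/k}$ in the space defining $\mathcal F$. Take $t$ to be a small constant multiple of $\omega(d/n)$. Then all the sums belong to $\mathcal F$, and equation 2.3 shows that part b of theorem 3 applies. ∎
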